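# Quantifying the Ordering Error of Centrality Scores for Euclidean Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Centrality scores (C-scores) rank random objects through exponentially weighted distance profiles. For Euclidean data, this ranking is known to approach the ranking by the density when the tuning parameter $\tau$ diverges suitably. We study how far this result can be improved. For densities on $\mathbb R^d$ with finite mean, we prove that the population C-score at a single finite $\tau$ orders points as the density does if and only if the density is spherically symmetric and unimodal. A quantitative version shows that the ordering error of every other density decays at most exponentially in $\tau$, and an example attains exponential decay. For positive analytic densities under mild global conditions, including all nondegenerate finite Gaussian mixtures, we obtain a dichotomy for samples of size $m$. The error on large balls is $O_{\mathbb P}(m^{-1/2})$ in the spherical unimodal case. Otherwise its best attainable order is exactly $m^{-2/(d+4)}$, even if an oracle selects $\tau$ after seeing the sample. Finally, the population midpoint criterion for selecting $\tau$ can enlarge bivariate Gaussian centrality regions by an arbitrarily large factor, whatever its penalty constant.

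## 1 Introduction

A central region for a distribution should have prescribed coverage and small size. Conformal calibration supplies the coverage for any score. The size depends on how the score orders points, and in Euclidean space the smallest regions result from ordering by the density [Lei et al., 2013].

Zhou et al. [2026] introduced C-scores, which add a weight $e^{-\tau u}$ to the transport ranks of Dubey et al. [2024] in order to accommodate multimodal data. Their Theorem 2 concerns a sample of size $m$ from a continuous density on $\mathbb R^d$ with finite mean. If $\tau\to\infty$ and $\tau/m\to0$, two fixed points with different positive densities are ordered correctly with probability tending to one. This leaves open for which distributions $\tau$ must diverge, how fast the ordering can converge, and whether the proposed selection of $\tau$ achieves convergence.

We answer the first question completely: exact ordering at a finite $\tau$ characterizes the spherically symmetric unimodal densities (Theorem 1). These are the densities for which $\tau=0$ is already exact. The characterization is stable, with an error bound that is linear in the ordering error (Theorem 2). For analytic densities we then find the best rate at each individual density outside this class (Theorem 3). We also show that the midpoint rule for $\tau$ can work against density ordering (Theorem 4).

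Related symmetry results concern linear potentials $k*f$ with a radial kernel $k$. Fraenkel [2000], Reichel [2009] and Bucur and Fragalà [2023] characterize balls, or unions of balls, by constancy of such a potential on the boundary. Carrillo et al. [2019] and Gómez-Serrano et al. [2021] treat densities that share level sets with their potential. The case $\tau=0$ of Theorem 1 is of this known type. For $\tau>0$, the score is nonlinear in $f$ and these results do not apply. We use the moving plane method of Alexandrov and Serrin [Serrin, 1971], in a quantitative form similar to that of Ciraolo et al. [2018]. A perturbation bound for C-scores allows us to dispense with smoothness and bounded support.

Related statistical results include minimax bounds for level sets [Rigollet and Vert, 2009, Ohn, 2026] and risk expansions for highest density regions [Samworth and Wand, 2010]. Devroye and Penrod [1984] proved lower bounds for kernel estimators that hold at individual densities. Bounds for density estimation do not transfer to rankings, because a bias that is a function of the density need not change the order. We show that, for the analytic densities considered here, the leading bias is of this harmless form only in the spherical unimodal case.

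Section 2 defines the ordering error. Sections 3 and 4 treat population and empirical scores, and Section 5 treats tuning. All proofs are in the Appendix.

## 2 Centrality scores and ordering error

Throughout, $X$ has a density $f$ on $\mathbb R^d$, $d\ge1$, and $\mathbb E|X|<\infty$, where $|\cdot|$ is the Euclidean norm. The distance profile at $x$ is $F_x(t)=\mathbb P(|X-x|\le t)$. For $\tau\ge0$ and a strictly increasing function $g$, the C-score is

$$R_\tau(x)=g\{\mathbb EJ_\tau(X)-J_\tau(x)\},\qquad J_\tau(x)=\int_0^1F_x^{-1}(u)e^{-\tau u}\,du. \tag{1}$$

Smaller values of $J_\tau$ thus mean greater centrality. The sets $\{R_\tau\ge q\}$ are the centrality regions. Replacing the law of $X$ by the empirical measure of $m$ independent copies gives $\hat F_x$, $\hat J_\tau$ and $\hat R_\tau$. The function $J_\tau$ is a weighted relative of the distance to a measure [Chazal et al., 2011].

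Call a measurable function $h$ *concordant* with a score $R$ if $R(x)>R(y)$ implies $h(x)\ge h(y)$, for all $x,y$ outside some Lebesgue null set. Every nondecreasing transformation of $R$ is concordant with $R$. Writing $\|h\|=\int(1+|x|)|h(x)|\,dx$, we define the *ordering error* and its version on a ball $K$ by

$$\mathcal E(R)=\inf_h\|f-h\|,\qquad \mathcal E_K(R)=\inf_h\int_K|f-h|, \tag{2}$$

where $h$ ranges over the functions concordant with $R$. This is the error that remains after the best monotone recalibration of the score, chosen with knowledge of $f$. It depends on $R$ only through its ordering.

Call $f$ *spherically unimodal* if it equals almost everywhere a nonincreasing function of $|x-\omega_0|$, for some $\omega_0$. Let $A(f)$ be the 1-Wasserstein distance $\mathcal W_1$ from $f$ to this class.

Then $A(f)=0$ only if $f$ belongs to the class. Indeed, its members are the laws of $\omega_0+\rho V$, with $V$ uniform on the unit ball and $\rho>0$ independent of $V$. Along a $\mathcal W_1$-convergent sequence, the centers converge and the radii are tight. The limit has the same form with $\rho\ge0$, and $\rho>0$ almost surely if the limit has a density.

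## 3 Rigidity and stability at a fixed tuning parameter

One might expect a well-chosen finite $\tau$ to be exact for some simple distributions, such as an elliptical Gaussian or two identical, well-separated clusters. The following theorem excludes this.

**Theorem 1.** *Let $f$ be a density on $\mathbb R^d$ with finite mean, and fix $\tau\in[0,\infty)$. The following are equivalent.*

*(a) $f$ is spherically unimodal.*

*(b) The set $\{(x,y):f(x)>f(y),\ R_\tau(x)<R_\tau(y)\}$ is Lebesgue null.*

*(c) Every centrality region of probability less than one has the smallest volume among sets of that probability.*

*(d) $\mathcal E(R_\tau)=0$.*

The main implication follows from a stronger statement: if the ordering is nearly correct, then all centrality regions are nearly concentric balls.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $f$ be a density on $\mathbb R^d$, scaled so that $\mathbb E|X|\le1$. Let $\tau\ge0$ and $\delta=C(1+\tau)e^{\tau}\mathcal E(R_\tau)$. If $\delta<1$, there is $\omega_0\in\mathbb R^d$ such that*

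$$|x-\omega_0|>|y-\omega_0|+\delta\quad\Longrightarrow\quad R_\tau(x)<R_\tau(y). \tag{3}$$

*For any value of $\delta$,*

$$\mathcal E(R_\tau)\ge\frac{A(f)}{3Cd(1+\tau)}\,e^{-\tau}. \tag{4}$$

Two examples show that the exponential factors are needed.

**Proposition 1.** *For each $d$ there is $C_d<\infty$ such that the following hold for all large $\tau$.*

*(a) There is a density with $\mathbb E|X|\le1$ and $\mathcal E(R_\tau)\le C_d\tau e^{-\tau}$ for which (3) fails for every $\omega_0$ and every $\delta<1/(3\tau)$.*

*(b) The uniform density on two unit balls with centers at distance $6$ satisfies $\mathcal E(R_\tau)\le C_de^{-\tau/2}$.*

By (a), the factor $(1+\tau)e^\tau$ in the width $\delta$ of (3) cannot be replaced by $o(\tau^{-2}e^\tau)$. By (b) and (4), the fastest decay of the ordering error, for a fixed density outside the spherical unimodal class, is exponential in $\tau$.

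## 4 Convergence rates for empirical C-scores

Theorem 1 implies that bounded tuning parameters cannot give a consistent ordering, however they are selected.

**Corollary 1.** *Let $f$ be continuous, with finite mean, and not spherically unimodal. For each $\tau_0<\infty$ there are a ball $K$ and $c>0$ such that, almost surely, $\inf_{\tau\le\tau_0}\mathcal E_K(\hat R_\tau)\ge c$ for all large $m$.*

To cover all values of $\tau$, we use the following condition. It holds for every finite mixture of nondegenerate Gaussian distributions.

**(S)** The density $f$ is positive and real analytic on $\mathbb R^d$, tends to zero at infinity, and has bounded second derivatives. Also $\int|\nabla f|<\infty$ and $\mathbb E|X|^3<\infty$.

Statements below that hold with high probability are understood to hold on measurable events of that probability.

**Theorem 3.** *Assume (S).*

*(a) If $f$ is not spherically unimodal, there are a ball $K$ and $c>0$ such that*

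$$\mathbb P\Big\{\inf_{\tau\ge0}\mathcal E_K(\hat R_\tau)\ge c\,m^{-2/(d+4)}\Big\}\to1.$$

*(b) With $\tau=m^{d/(d+4)}$, one has $\mathcal E_K(\hat R_\tau)=O_{\mathbb P}(m^{-2/(d+4)})$ for every ball $K$.*

*(c) If $f$ is spherically unimodal, then $\mathcal E_K(\hat R_0)=O_{\mathbb P}(m^{-1/2})$ for every ball $K$.*

Part (b) is the classical nearest neighbor rate [Mack and Rosenblatt, 1979]; see Biau et al. [2011] for weighted estimators. The main assertion is (a), which holds at each individual density. The infimum is inside the probability, so both $\tau$ and the recalibration may depend on the sample and on $f$. For example, (a) applies to every nondegenerate Gaussian whose covariance is not a multiple of the identity.

## 5 Tuning parameter selection

Zhou et al. [2026, Appendix B] select $\tau$ by minimizing $\mathrm{Prop}(\tau)+\lambda\tau$, where $\mathrm{Prop}(\tau)$ is the proportion of pairwise midpoints inside the centrality region. If $\lambda>0$ is fixed and $0$ is a candidate, the selected value is at most $1/\lambda$. By Corollary 1, the resulting ordering is inconsistent for every continuous density with finite mean that is not spherically unimodal.

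Reducing $\lambda$ does not in general remove the difficulty. For Gaussian data, the ratio of the midpoint density to $f$ is proportional to $f$. By the Neyman–Pearson lemma, the smallest region with a given coverage therefore *maximizes* the midpoint probability.

To quantify the loss, let $C_\tau$ be the population centrality region of probability $1-\alpha$. We use the population criterion $\mathrm{Prop}(\tau)=\mathbb P\{(X+X')/2\in C_\tau\}$, where $X'$ is an independent copy of $X$.

**Theorem 4.** *Fix $\alpha\in(0,1)$ and $M<\infty$. Let $X\sim\mathcal N(0,\mathrm{diag}(1,\sigma^2))$, and let $V_\alpha$ be the smallest area of a set of probability $1-\alpha$. If $\sigma>0$ is small enough, every $\tau$ with $\mathrm{Prop}(\tau)\le\mathrm{Prop}(0)$ satisfies $\mathrm{vol}(C_\tau)>MV_\alpha$. However, $\mathrm{vol}(C_\tau)\to V_\alpha$ as $\tau\to\infty$ for each fixed $\sigma$.*

The first conclusion covers every minimizer of the population criterion, for every $\lambda\ge0$ and every candidate set containing $0$. The second shows that the family of C-scores does contain nearly optimal regions.

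## 6 Limitations

All results concern the Euclidean metric. Theorems 1–3 measure the ordering across all levels, and do not exclude an optimal region at one particular coverage level. For a fixed density that is not spherically unimodal, the best possible constant in the exponential decay lies between $1/2$ and $1$; we have not determined it. Theorem 3 assumes analyticity, and its constants depend on $f$. Theorem 4 concerns the population criterion. The conformal coverage guarantee for C-scores is unaffected.

## 7 Concluding remarks

Exponential weighting improves the approximation of density ordering, but it does not enlarge the class of Euclidean densities that are ordered exactly. Outside that class, $\tau$ must diverge. Under (S), the deterministic choice $\tau=m^{d/(d+4)}$ already attains the best possible rate there. It would be useful to find a selection criterion that attains this rate and also remains meaningful in spaces without a volume.

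## A Proofs for Section 3

Put $\phi(v)=\int_v^1e^{-\tau u}du$ and $\beta_\tau=\phi(0)\le\min(1,1/\tau)$. Let $v_d$ be the volume of the unit ball. A superscript indicates the underlying law, and we omit $\tau$ when it is fixed. For laws $P,Q$ with finite means,

$$\begin{gathered}J^P(x)=\int_0^\infty\phi\{F^P_x(t)\}\,dt,\qquad |J^P(x)-J^P(y)|\le\beta_\tau|x-y|,\\ |J^P(x)-J^Q(x)|\le\int_0^\infty|F_x^P-F_x^Q|\,dt\le\mathcal W_1(P,Q).\end{gathered} \tag{5}$$

These follow from Fubini's theorem and the triangle inequality. Define the seminorm

$$[\psi]=\sup_{x\ne y}(1+|x|+|y|)\frac{|\psi(x)-\psi(y)|}{|x-y|}.$$

**Lemma 1.** *For densities $f,h$ with finite means,*

$$[J^f-J^h]\le16(1+\tau\|f\|)\|f-h\|,\qquad \big[J^f-\beta_\tau|\cdot|\big]\le16\|f\|.$$

*Proof.* Fix $\omega$. The variable $U=F_\omega(|X-\omega|)$ is uniform. By the rearrangement inequality, $J^f(y)\le\mathbb E\{|X-y|e^{-\tau U}\}$ for all $y$, with equality at $y=\omega$. The right side is differentiable in $y$ because $X$ has no atoms. Hence, wherever the Lipschitz function $J^f$ is differentiable,

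$$\nabla J^f(\omega)=\int\frac{\omega-x}{|\omega-x|}\,p^f_\omega(x)\,dx,\qquad p^f_\omega(x)=e^{-\tau F_\omega(|x-\omega|)}f(x). \tag{6}$$

Here $\int p^f_\omega=\beta_\tau$ for every $f$. Moreover,

$$\left|\frac{\omega-x}{|\omega-x|}-\frac{\omega}{|\omega|}\right|\le2\min\left(1,\frac{|x|}{|\omega|}\right)\le\frac{2(1+|x|)}{1+|\omega|}.$$

Since $|F^f_\omega-F^h_\omega|\le\|f-h\|$, we have $\|p^f_\omega-p^h_\omega\|\le(1+\tau\|f\|)\|f-h\|$. Also $\|p^f_\omega\|\le\|f\|$.

Subtract $\beta_\tau\omega/|\omega|$ from (6), and note that $\beta_\tau|\cdot|$ is the function $J$ of a point mass at $0$. Together with (5), these bounds show that each of the two functions in the lemma satisfies

$$|\psi|\le B,\qquad |\nabla\psi(\omega)|\le B/(1+|\omega|)\quad\text{a.e.},$$

with $B=2(1+\tau\|f\|)\|f-h\|$ and $B=2\|f\|$, respectively.

These imply $[\psi]\le8B$. Indeed, let $L=1+\max(|x|,|y|)$. If $|x-y|\ge L/2$, use the bound on $|\psi|$. Otherwise $1+|\omega|\ge L/2$ on the segment from $x$ to $y$, and the gradient bound applies. □

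For a unit vector $\theta$ and $\ell\ge0$, put $a(x)=\theta^\top x-\ell$ and $H=\{a>0\}$. Let $x^*=x-2a(x)\theta$ be the reflection of $x$ in $\partial H$. Define

$$\kappa_h(\ell)=-\int\frac{a(x)h(x)}{(1+|x-\ell\theta|^2)^{1/2}}\,dx=\frac{d}{d\ell}\int(1+|x-\ell\theta|^2)^{1/2}h(x)\,dx.$$

**Lemma 2.** *Let $h$ be a density with finite mean. Then $\kappa_h'(\ell)\ge(\|h\|+\ell)^{-3}$. If $h(x)\le h(x^*)$ for almost every $x\in H$, then*

$$J^h(\omega)-J^h(\omega^*)\ge2e^{-\tau}\kappa_h(\ell)\,\frac{a(\omega)}{1+|\omega-\ell\theta|},\qquad\omega\in H.$$

*Proof.* Differentiation gives $\kappa_h'(\ell)\ge\int(1+|x|+\ell)^{-3}h(x)\,dx$. Jensen's inequality yields the first claim. For the second,

$$F^h_{\omega^*}(t)-F^h_\omega(t)=\int_H\mathbf 1_{\{|x-\omega|\le t<|x^*-\omega|\}}\{h(x^*)-h(x)\}\,dx\ge0.$$

Since $-\phi'\ge e^{-\tau}$, (5) gives

$$J^h(\omega)-J^h(\omega^*)\ge e^{-\tau}\int_H\frac{4a(x)a(\omega)}{|x^*-\omega|+|x-\omega|}\{h(x^*)-h(x)\}\,dx.$$

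The denominator is at most $2(1+|\omega-\ell\theta|)(1+|x-\ell\theta|^2)^{1/2}$. Substitute this bound and use $a(x^*)=-a(x)$ and $|x^*-\ell\theta|=|x-\ell\theta|$. □

*Proof of Theorem 2.* Since $A(f)\le\mathbb E|X|\le1$, inequality (4) is immediate if $\delta\ge1$. Assume $\delta<1$ and $C\ge48$.

*Step 1: normalization.* The function $\omega\mapsto\mathbb E(1+|X-\omega|^2)^{1/2}$ is at least $|\omega|-1$, and is at most $2$ at the origin. It thus has a minimizer $\omega_0$ with $|\omega_0|\le3$. Translate $\omega_0$ to the origin. Then $\|f\|\le5$, and the ordering error $\varepsilon$ in the new coordinates is at most four times the original one.

For every $\theta$ we now have $\kappa_f(0)=0$. By Lemma 2, $\kappa_f(\ell)\ge\min(\ell,1)/216$.

Take $\varepsilon'\in(\varepsilon,1/2)$ and a concordant $h_0$ with $\|f-h_0\|\le\varepsilon'$. Passing to the positive part, we may assume $h_0\ge0$. Then $h=h_0/\int h_0$ is a concordant density and $\eta:=\|f-h\|\le12\varepsilon'$.

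*Step 2: starting the planes.* Fix $\theta$ and define the margin

$$M(\ell)=\inf_{\omega\in H}\frac{1+|\omega-\ell\theta|}{a(\omega)}\{J^f(\omega)-J^f(\omega^*)\}.$$

For $\omega\in H$ we have $|\omega-\ell\theta|\le|\omega|$ and $|\omega-\omega^*|=2a(\omega)$. Therefore

$$\frac{1+|\omega-\ell\theta|}{a(\omega)}\,|\psi(\omega)-\psi(\omega^*)|\le2[\psi]. \tag{7}$$

The number $M(\ell)$ equals the margin at $0$ of the density $f(\cdot+\ell\theta)$. Translation is continuous in $\|\cdot\|$, so Lemma 1 and (7) show that $M$ is finite and continuous.

Using $|\omega|^2-|\omega^*|^2=4\ell a(\omega)$ and the second bound in Lemma 1,

$$J^f(\omega)-J^f(\omega^*)\ge\frac{(4\beta_\tau\ell-160)\,a(\omega)}{1+|\omega|+|\omega^*|}.$$

The denominator is at most $2(1+\ell)(1+|\omega-\ell\theta|)$. Hence $M(\ell)>0$ for $\ell>40/\beta_\tau$.

*Step 3: the stopping position.* Let $\ell_0$ be the smallest nonnegative number such that $M>0$ on $(\ell_0,\infty)$. Suppose $\ell_0>0$. By continuity, $M(\ell_0)\le0$.

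For $\ell>\ell_0$, concordance gives $h(x)\le h(x^*)$ almost everywhere on $H$. This persists at $\ell_0$, by continuity of translation in $L^1$. Apply Lemma 2 to $h$, and return to $f$ using (7), Lemma 1 and $|\kappa_h-\kappa_f|\le\eta$. This gives

$$0\ge M(\ell_0)\ge2e^{-\tau}\left\{\frac{\min(\ell_0,1)}{216}-\eta\right\}-32(1+5\tau)\eta.$$

The position $\ell_0$ does not depend on $h$, so we may let $\varepsilon'\downarrow\varepsilon$. For a sufficiently large absolute $C$, we obtain $\min(\ell_0,1)\le\delta/2$. Thus $\ell_0\le\delta/2$ in every direction.

If $|x|>|y|+\delta$, then $x\in H$ and $y=x^*$ for

$$\theta=\frac{x-y}{|x-y|},\qquad \ell=\frac{|x|^2-|y|^2}{2|x-y|}\ge\frac{|x|-|y|}2>\frac\delta2.$$

Hence $J^f(x)>J^f(y)$, which proves (3).

*Step 4: distance to the spherical class.* Let $S=\{h>t\}$, $t>0$, have positive volume. Let $S^\circ$ be the centered ball of the same volume, and let $\rho$ be the essential supremum of $|x|$ on $S$. By (3) and concordance, $S$ contains almost all of $\{|x|<\rho-\delta\}$. In particular, $\rho<\infty$.

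Up to null sets, both $S$ and $S^\circ$ lie between the centered balls of radii $(\rho-\delta)_+$ and $\rho$. The smaller ball has volume at least $(1-d\delta/\rho)\mathrm{vol}(S)$. Consequently,

$$\int_{S\triangle S^\circ}|x|\,dx\le2d\delta\,\mathrm{vol}(S).$$

Integrating over $t$ gives $\mathcal W_1(h,h^\circ)\le\int|x||h-h^\circ|\le2d\delta$, where $h^\circ$ is the symmetric decreasing rearrangement of $h$. Thus $A(f)\le12\varepsilon+2d\delta\le3d\delta$, which is (4). □

*Proof of Theorem 1.* Assume (a), with center $0$. Then $J_\tau$ is radial. Lemma 2 applies to $h=f$ for every $\ell>0$, with $\kappa_f(\ell)>0$, so $J_\tau$ is strictly increasing in $|x|$. This gives (b) and (d). The centrality regions are centered balls, so the Neyman–Pearson lemma gives (c).

For rational $s,t$, consider the sets $S_1=\{J_\tau>s,\ f>t\}$ and $S_2=\{J_\tau<s,\ f<t\}$. Under (b), one of them is null. The same holds under (c). Otherwise $t>0$ and $\{J_\tau\le s\}$ has probability less than one. Replacing a small part of $S_2$ by a part of $S_1$ of equal probability would then reduce its volume.

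Discarding these countably many null sets shows that $f$ is concordant with $R_\tau$. So each of (b) and (c) implies (d). Finally, (d) is preserved by rescaling, and implies $A(f)=0$ by (4). This is (a). □

*Proof of Proposition 1.* Let $f_0$ be the uniform density on the unit ball, and write $J^{f_0}_\tau(x)=j_\tau(|x|)$. The function $j_\tau$ is increasing. For $|\omega|\ge1$ and $X\sim f_0$, the direction of $\omega-X$ given $|\omega-X|$ is uniform on a cap centered at $\omega/|\omega|$ and contained in a hemisphere. Hence (6) gives, for some $c_d>0$,

$$j_\tau(1+\rho)-j_\tau(1)\ge c_d\beta_\tau\rho,\qquad\rho\ge0. \tag{8}$$

(a) Let $p=e^{-\tau}$ and $|z|=1/\tau$. Let $f=(1-p)f_0+pf_1$, with $f_1$ uniform on $B(z,|z|/4)$. By (5), $|J^f-J^{f_0}|\le2p$. By (8), the set $S=\{J^f\le j_\tau(1)+2p\}$ lies between $B(0,1)$ and $B(0,1+\rho)$, where $\rho=4p/(c_d\beta_\tau)$. The concordant function $\mathbf 1_S/v_d$ gives $\mathcal E(R_\tau)=O(\tau p)$.

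Next compare the profiles at $z$ and $0$.

- For $|t-1|>1/\tau$, we have $F_z(t)\ge F_0(t)$.
- For $1/(4\tau)<t<3/(4\tau)$, the difference is $p$ and $F_z(t)\le2/\tau$.
- For $|t-1|\le1/\tau$, both profiles are at least $1-d/\tau$.

Thus, for large $\tau$,

$$J^f(0)-J^f(z)\ge\frac{pe^{-2}}{2\tau}-\frac{2e^{d-\tau}}{\tau^2}>0.$$

Suppose (3) holds with $\delta<1$. The last inequality forces $|z|\le2|\omega_0|+\delta$. Write $\omega_0=|\omega_0|\theta$ with $|\theta|=1$. Comparing $-\theta\in S$ with $(1+2\rho)\theta\notin S$ gives $2|\omega_0|\le2\rho+\delta$. Hence $1/\tau\le2\delta+2\rho$, and $\delta\ge1/(3\tau)$ for large $\tau$.

(b) Let $z$ be either center and $|x-z|\le2$. Distances from $x$ to the nearer ball are at most $3$, and those to the other ball lie in $[3,9]$. Therefore

$$0\le J_\tau(x)-\tfrac12j_{\tau/2}(|x-z|)\le9e^{-\tau/2}/\tau.$$

At all remaining points $J_\tau(x)\ge\beta_\tau$, whereas $j_{\tau/2}(1)=o(1/\tau)$. By (8), for large $\tau$ the set

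$$S=\{J_\tau\le\tfrac12j_{\tau/2}(1)+9e^{-\tau/2}/\tau\}$$

contains the support and lies within distance $O(e^{-\tau/2})$ of it. Take $h=\mathbf 1_S/(2v_d)$. □

## B Proofs for Section 4

In this appendix, $c,C>0$ may depend on $f$ and $K$ and may change from line to line.

*Proof of Corollary 1.* For each $\tau\le\tau_0$, Theorem 1 gives $x,y$ with $f(x)>f(y)$ and $J_\tau(x)>J_\tau(y)$. By continuity, there is $\rho>0$ such that

$$f(x+v)>f(y+v)+\rho,\qquad J_{\tau'}(x+v)>J_{\tau'}(y+v)+\rho$$

whenever $|v|\le\rho$ and $|\tau'-\tau|<\rho$. Cover $[0,\tau_0]$ by finitely many such intervals, and let $K$ contain the corresponding balls.

The empirical measure converges almost surely in $\mathcal W_1$. By (5), $\hat J_\tau(x)\to J_\tau(x)$ uniformly in $x$ and $\tau$. So, for all large $m$, every $h$ concordant with $\hat R_{\tau'}$ satisfies $h(x+v)\le h(y+v)$ for almost all $|v|\le\rho$. This gives $2\int_K|f-h|\ge v_d\rho^{d+1}$. □

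The next lemma shows that the leading bias changes the order. Its proof uses the first variation behind continuous Steiner symmetrization [Brock, 2000, Carrillo et al., 2019], written directly as an integral over pairs of intervals.

**Lemma 3.** *Assume (S), and suppose that $f$ is not spherically unimodal. There are a unit vector $\theta$ and points $x_0,y_0$ on a line parallel to $\theta$ such that*

$$f(x_0)=f(y_0),\qquad\partial_\theta f(x_0)\,\partial_\theta f(y_0)\ne0,\qquad\Delta f(x_0)>\Delta f(y_0).$$

*Proof.* Suppose that no such points exist. Fix $\theta$ and use coordinates $(s,z)\in\mathbb R\times\mathbb R^{d-1}$, with $s$ along $\theta$. If $d=1$, omit $z$.

For $\xi=(t,z)$ with $t>0$, the section $\{s:f(s,z)>t\}$ has finitely many components $I=(a,b)$, with midpoints $\mu=(a+b)/2$. Call $\xi$ regular if $\partial_sf\ne0$ wherever $f(s,z)=t$. For each $z$, all but countably many levels are regular. Let $\nu$ be Lebesgue measure in $\xi$ combined with counting measure on the components. Its total mass is $\frac12\int|\partial_sf|<\infty$.

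Let $f_\sigma$ be the convolution of $f$ with $\mathcal N(0,\sigma^2I_d)$, and put

$$\Lambda_\sigma=\int\arctan(\mu)\{f_\sigma(a,z)-f_\sigma(b,z)\}\,d\nu.$$

The functions $\sigma^{-2}(f_\sigma-f)$ are uniformly bounded and converge to $\Delta f/2$. At a regular $\xi$, both $f$ and $\Delta f$ agree at the two endpoints. Dominated convergence gives $\Lambda_\sigma=o(\sigma^2)$.

Let $k_\sigma$ be the $\mathcal N(0,\sigma^2I_{d-1})$ density and $\Phi$ the standard normal distribution function. Put $q_{I'}(s)=\Phi\{(s-a')/\sigma\}-\Phi\{(s-b')/\sigma\}$. The layer-cake formula gives $f_\sigma(s,z)=\int q_{I'}(s)k_\sigma(z-z')\,d\nu'$.

The quantity $Q(I,I')=q_{I'}(a)-q_{I'}(b)$ is antisymmetric in $(I,I')$. It has the sign of $\mu-\mu'$, because $q_{I'}$ decreases with the distance from $\mu'$. The double integral defining $\Lambda_\sigma$ converges absolutely, since $f_\sigma$ is bounded and $\nu$ is finite. Symmetrizing it gives

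$$2\Lambda_\sigma=\iint(\arctan\mu-\arctan\mu')\,Q(I,I')\,k_\sigma(z-z')\,d\nu\,d\nu', \tag{9}$$

with a nonnegative integrand.

Fix a component at a regular point. By the implicit function theorem, it continues to a smooth family $(a(\xi),b(\xi))$ on a small ball $N$. Restrict both integrals in (9) to this family, substitute $\xi'=\xi+\sigma\zeta$, and divide by $\sigma^2$. The resulting integrand in $(\xi,\zeta)$ converges to

$$\frac{\zeta^\top\nabla\mu}{1+\mu^2}\,\{\Phi(\zeta^\top\nabla b)-\Phi(-\zeta^\top\nabla a)\}\,k_1(\zeta_z),$$

where $\zeta_z$ is the $z$-part of $\zeta$. This is positive whenever $\zeta^\top\nabla\mu\ne0$, because $\nabla a+\nabla b=2\nabla\mu$. Fatou's lemma and $\Lambda_\sigma=o(\sigma^2)$ force $\mu$ to be constant on $N$.

It follows that $f(2\mu-s,z)=f(s,z)$ on an open set, and hence everywhere by analyticity. In particular, $\mu=\theta^\top\mathbb EX$. So $f$ is symmetric about the hyperplane through $\mathbb EX$ normal to $\theta$, and every regular section has at most one component. As $\theta$ is arbitrary, $f$ is spherically unimodal, a contradiction. □

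*Proof of Theorem 3(a).*

*Step 1: pairs of points.* Take $x_0,y_0,\theta$ from Lemma 3. For $x$ in a small cube $U$ around $x_0$ and small $\delta\ge0$, let $T_\delta x$ be the point near $y_0$ on the line $x+\mathbb R\theta$ with

$$f(T_\delta x)=f(x)+\delta.$$

The Jacobian determinant of $T_\delta$ is $\partial_\theta f(x)/\partial_\theta f(T_\delta x)\ne0$. Shrinking $U$, we may assume that the maps $T_\delta$ are uniformly bi-Lipschitz and that $T_\delta U$ stays away from $U$. We may also assume $|T_\delta x-T_0x|\le C\delta$ and $\Delta f(x)-\Delta f(T_\delta x)\ge c$. Let $K$ contain all these points.

Taylor's formula gives, uniformly for $x\in K$,

$$F_x'(t)=dv_dt^{d-1}\{f(x)+t^2\Delta f(x)/(2d)+O(t^3)\}.$$

Thus there are $b,r_0>0$ such that, for $x\in U$, $y=T_\delta x$ and $0<t\le r_0$,

$$F_y'(t)-F_x'(t)\le dv_dt^{d-1}(\delta-bt^2),\qquad ct^{d-1}\le F_x'(t),F_y'(t)\le Ct^{d-1}. \tag{10}$$

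Set $\delta=c_1m^{-2/(d+4)}$, with $c_1$ chosen in Step 3, and write $T=T_\delta$. Let $E_\tau=\{x\in U:\hat J_\tau(Tx)>\hat J_\tau(x)\}$. A function $h$ concordant with $\hat R_\tau$ satisfies $h(x)\ge h(Tx)$ for almost every $x\in E_\tau$. At such points, $|f-h|(x)+|f-h|(Tx)\ge\delta$. Therefore

$$\mathcal E_K(\hat R_\tau)\ge c\,\delta\,\mathrm{vol}(E_\tau). \tag{11}$$

We shall find $\tau_0$ such that, with probability tending to one, $\mathrm{vol}(E_\tau)\ge\mathrm{vol}(U)/10$ for all $\tau\ge\tau_0$. Corollary 1 then covers $\tau\le\tau_0$, after enlarging $K$.

We need a localization bound. For any law with finite mean, $\tau,r>0$ and $L=|x-y|$,

$$\left|\tau\{J_\tau(y)-J_\tau(x)\}-\int_0^r(e^{-\tau F_y}-e^{-\tau F_x})\,dt\right|\le Le^{-\tau\min\{F_x(r),F_y(r)\}}. \tag{12}$$

Indeed, $G_x=e^{-\tau F_x}-e^{-\tau}$ is nonnegative and nonincreasing, with integral $\tau J_\tau(x)$. Also $G_y(t+L)\le G_x(t)$. Hence $\int_r^\infty G_y\le LG_y(r)+\int_r^\infty G_x$, and the same holds with $x$ and $y$ interchanged.

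*Step 2: the range $\tau_0\le\tau\le m^{1/10}$.* For $y=T_0x$, (10) gives $F_x(t)-F_y(t)\ge ct^{d+2}$ on $[0,r_0]$. By (12), if $\tau_0$ is large enough,

$$\tau\{J_\tau(T_0x)-J_\tau(x)\}\ge c\tau\int_0^{\tau^{-1/d}}t^{d+2}\,dt-Ce^{-c\tau}\ge c\tau^{-3/d}.$$

By (5), replacing $T_0$ by $T$ changes the left side by at most $C\delta$. This is $o(\tau^{-3/d})$ uniformly in the present range, since $2/(d+4)>3/(10d)$. Thus

$$J_\tau(Tx)-J_\tau(x)\ge c\tau^{-1-3/d}\ge cm^{-2/5}.$$

Let $Z(x)=\int_0^\infty|\hat F_x-F_x|\,dt$, which bounds $|\hat J_\tau(x)-J_\tau(x)|$ for all $\tau$. The third moment assumption gives, on $K$,

$$\mathbb EZ(x)\le m^{-1/2}\int_0^\infty(1-F_x)^{1/2}\,dt\le Cm^{-1/2}.$$

Hence $\{x\in U:Z(x)+Z(Tx)\ge cm^{-2/5}\}$ has expected volume $O(m^{-1/10})$. Its complement in $U$ lies in $E_\tau$ for every $\tau$ in this range. Markov's inequality completes this case.

*Step 3: one pair, for $\tau\ge m^{1/10}$.* Put $r=(\log m)^{-2}$. Let $N_x(t)$ count the observations in $B(x,t)$, and define

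$$D_\tau(x)=\int_0^r e^{-\tau N_x(t)/m}\,dt.$$

Temporarily replace the sample by a Poisson process of intensity $mf$. We claim that, for all large $m$,

$$\mathbb P\{D_\tau(Tx)>D_\tau(x)+m^{-4}\}\ge1/4\qquad\text{for all }x\in U,\ \tau\ge1. \tag{13}$$

Let $y=Tx$. The distances at most $r$ from $x$ and from $y$ form independent Poisson processes $\Pi_x,\Pi_y$, with intensities $mF_x'$ and $mF_y'$. Write $D(\Pi)$ for the corresponding integral. Let $\Pi'$ be an independent copy of $\Pi_x$, and thin it to a process $\Pi^\circ$ of intensity $m\min(F_x',F_y')$. Removing points increases $D$, so $D(\Pi^\circ)\ge D(\Pi')$.

The Kullback–Leibler divergence between Poisson processes of intensities $\lambda_1,\lambda_2$ is

$$\int\{\lambda_1\log(\lambda_1/\lambda_2)-\lambda_1+\lambda_2\}\le\int(\lambda_1-\lambda_2)^2/\lambda_2.$$

By (10), the divergence of $\Pi^\circ$ from $\Pi_y$ is at most

$$Cm\delta^2\int_0^{\sqrt{\delta/b}}t^{d-1}\,dt\le Cc_1^{(d+4)/2}.$$

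By Pinsker's inequality, we can choose $c_1$ so that their total variation distance is at most $1/10$. Since $\Pi'$ and $\Pi_x$ are exchangeable, the probability in (13) is then at least

$$\tfrac12-\tfrac12\,\mathbb P\{|D(\Pi')-D(\Pi_x)|\le m^{-4}\}-\tfrac1{10}.$$

With probability $1-o(1)$, uniformly in $x$, the process $\Pi_x$ has two smallest points $\rho_1<\rho_2$, and $\rho_2\ge m^{-2}$. Given all points except $\rho_1$, the density of $\rho_1$ is $F_x'(t)/F_x(\rho_2)\le Cm^2$ on $(0,\rho_2)$. Moreover, $D(\Pi_x)$ is affine in $\rho_1$, with slope $1-e^{-\tau/m}\ge1/(2m)$. The probability in the last display is therefore at most $C/m+o(1)$. This proves (13).

*Step 4: all $\tau\ge m^{1/10}$ simultaneously.* Partition $U$ into $n\ge cr^{-d}$ congruent cubes whose sides are at least a large constant times $r$. Choose the point with the same offset in each cube. The balls of radius $r$ around these points and their images under $T$ are pairwise disjoint. The $n$ events in (13) are thus independent.

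By Hoeffding's inequality, fewer than $n/5$ of them occur with probability at most $e^{-n/200}$. Integrate over the offset and apply Markov's inequality. With probability at least $1-2e^{-n/200}$, at least half of the offsets give $n/5$ or more occurrences. Hence, for each $\tau\ge1$,

$$\mathrm{vol}\{x\in U:D_\tau(Tx)>D_\tau(x)+m^{-4}\}\ge\mathrm{vol}(U)/10 \tag{14}$$

with probability at least $1-2e^{-c\log^2m}$.

Take a grid of $O(m^7)$ points in $[m^{1/10},m^2]$, including the endpoints, with spacing at most $m^{-5}$. Conditioning the Poisson process to have $m$ points recovers the original sample, and multiplies probabilities by at most $C\sqrt m$. A union bound shows that, for the original sample, (14) holds at every grid point with probability tending to one.

For that sample, $|\partial_\tau D_\tau|\le1$, and $|D_\tau-D_{m^2}|\le e^{-m}$ for $\tau\ge m^2$. So (14) holds for all $\tau\ge m^{1/10}$ with $m^{-4}$ replaced by $m^{-4}/2$.

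Finally, balls form a Vapnik–Chervonenkis class, so $\sup_{x,t}|\hat F_x(t)-F_x(t)|=O_{\mathbb P}(m^{-1/2})$. Thus $\inf_{x\in K}\hat F_x(r)\ge cr^d$ with probability tending to one. On this event, the error in (12) for the empirical law is at most $C\exp(-cm^{1/10}r^d)=o(m^{-4})$. It follows that $\mathrm{vol}(E_\tau)\ge\mathrm{vol}(U)/10$ throughout this range. By (11), the proof is complete. □

*Proof of Theorem 3(b).* Uniformly for $x\in K$ and $t\le1$, we have $F_x(t)=v_df(x)t^d+O(t^{d+2})$ and $F_x(t)\ge ct^d$. Hence

$$|e^{-\tau F_x(t)}-e^{-\tau v_df(x)t^d}|\le C\tau t^{d+2}e^{-c\tau t^d}.$$

The contribution of $t>1$ in (5) is exponentially small. Integration gives, uniformly on $K$ as $\tau\to\infty$,

$$\tau^{1+1/d}J_\tau(x)=\Gamma(1+1/d)\{v_df(x)\}^{-1/d}+O(\tau^{-2/d}). \tag{15}$$

For $2\tau\le m$, the binomial generating function gives $\mathbb Ee^{-2\tau\hat F_x(t)}\le e^{-\tau F_x(t)}$. By the mean value theorem and the Cauchy–Schwarz inequality,

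$$\mathbb E|e^{-\tau\hat F_x}-e^{-\tau F_x}|\le2\tau\{F_x(1-F_x)/m\}^{1/2}e^{-\tau F_x/2}.$$

Integrating over $t$ yields $\tau^{1+1/d}\,\mathbb E|\hat J_\tau(x)-J_\tau(x)|\le C(\tau/m)^{1/2}$.

On $K$, the density $f$ is a nonincreasing Lipschitz function $G$ of the leading term in (15). Extend $G$ to $\mathbb R$ by constants. Then $h=G(\tau^{1+1/d}\hat J_\tau)$ is concordant with $\hat R_\tau$, and

$$\mathbb E\int_K|f-h|\le C\{\tau^{-2/d}+(\tau/m)^{1/2}\}.$$

Take $\tau=m^{d/(d+4)}$. □

*Proof of Theorem 3(c).* We may assume that $f$ and $K$ are centered at $0$. Write $J_0(x)=j(|x|)$ and $f(x)=\tilde f(|x|)$. Let $0\le r'<r$ be at most the radius of $K$. Lemma 2, with $\ell=(r+r')/2$ and $\omega=r\theta$, gives $j(r)-j(r')\ge c(r^2-r'^2)$. Since $\nabla f(0)=0$ and the second derivatives are bounded,

$$0\le\tilde f(r')-\tilde f(r)\le C(r^2-r'^2).$$

Thus $f=G(J_0)$ on $K$ for a nonincreasing Lipschitz function $G$ on $\mathbb R$. Take $h=G(\hat J_0)$, and note that $\hat J_0(x)$ is a sample mean with variance at most $C/m$ on $K$. □

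## C Proofs for Section 5

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^2$, and let $S=\{|v_1|\le z\}$ be the strip with $\gamma(S)=1-\alpha$. Every symmetric convex body of measure $1-\alpha$ contains the centered disc of radius $z$, since otherwise it would lie in a narrower strip.

The following is a strict planar case of the S-inequality of Latała and Oleszkiewicz [1999]. We include a proof because strictness is needed.

**Lemma 4.** *If $B=-B\subset\mathbb R^2$ is compact and convex with $\gamma(B)=\gamma(S)$, then $\gamma(\sqrt2B)>\gamma(\sqrt2S)$.*

*Proof.* Let $\rho(\varphi)\ge z$ be the radial function of $B$. Writing $B$ as an intersection of half-planes expresses $\arccos\{z/\rho(\varphi)\}$ as an infimum of functions $\arccos\{k\cos(\varphi-\varphi_0)\}$ with $0\le k\le1$. It is therefore 1-Lipschitz. It is also $\pi$-periodic, and crosses each intermediate level at least twice per period. Its increasing rearrangement $\vartheta$, taken with respect to the uniform law on $[0,\pi/2]$, is thus 1-Lipschitz.

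Put $G(s)=\exp\{-z^2/(2\cos^2s)\}$. In polar coordinates,

$$1-\gamma(B)=\frac2\pi\int_0^{\pi/2}G(\vartheta(s))\,ds,\qquad1-\gamma(\sqrt2B)=\frac2\pi\int_0^{\pi/2}G(\vartheta(s))^2\,ds.$$

The same formulas hold for $S$ with $s$ in place of $\vartheta(s)$.

Since $B$ is bounded, $\vartheta(\pi/2)<\pi/2$, so $\vartheta$ has a fixed point $s_0$. As $\vartheta$ is nondecreasing and 1-Lipschitz, $\vartheta(s)$ lies between $s$ and $s_0$. Hence

$$\{G(\vartheta(s))-G(s_0)\}^2\le\{G(s)-G(s_0)\}^2,$$

with strict inequality near $\pi/2$. Integrate, and use $\int G\circ\vartheta=\int G$. □

*Proof of Theorem 4.* Marginals of log-concave functions are log-concave [Prékopa, 1973]. Applied to $\mathbf 1_{\{|y-x|\le t\}}f(y)$, this shows that $F_x(t)$ is log-concave in $(x,t)$. The epigraph $\{(x,t):F_x(t)\ge u\}$ of $x\mapsto F_x^{-1}(u)$ is therefore convex.

Each of these quantiles is also even in $x$, so $F_x^{-1}\ge F_0^{-1}$. Equality for almost all $u$ forces $\mathbb E|X-x|^2=\mathbb E|X|^2$, that is, $x=0$. Thus $J_\tau$ is even, convex and coercive, with a unique minimizer. Its level sets are null, and $C_\tau$ is a well-defined symmetric convex body.

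Let $B_{\sigma,\tau}=\{v:(v_1,\sigma v_2)\in C_\tau\}$. Then

$$\gamma(B_{\sigma,\tau})=1-\alpha,\qquad\mathrm{Prop}(\tau)=\gamma(\sqrt2B_{\sigma,\tau}),\qquad\frac{\mathrm{vol}(C_\tau)}{V_\alpha}=\frac{\mathrm{vol}(B_{\sigma,\tau})}{2\pi\log(1/\alpha)}.$$

As $\sigma\to0$, $J_0(v_1,\sigma v_2)$ converges to $\mathbb E|Z-v_1|$, where $Z$ is standard normal. This limit is strictly increasing in $|v_1|$. Hence the indicator of $B_{\sigma,0}$ converges almost everywhere to that of $S$, and $\mathrm{Prop}(0)\to\gamma(\sqrt2S)$.

Suppose that the first assertion fails. Then there are $\sigma_n\to0$ and $\tau_n$ with $\mathrm{Prop}(\tau_n)\le\mathrm{Prop}(0)$ for which the bodies $B_{\sigma_n,\tau_n}$ have bounded areas. They are convex and contain a fixed disc, so their diameters are bounded. By Blaschke's selection theorem, a subsequence converges to a symmetric convex body $B$. This limit satisfies $\gamma(B)=1-\alpha$ and $\gamma(\sqrt2B)\le\gamma(\sqrt2S)$, contradicting Lemma 4.

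For the second assertion, fix $\sigma$. By (15), $\tau^{3/2}J_\tau$ converges locally uniformly to a multiple of $f^{-1/2}$, and its $(1-\alpha)$-quantile under $f$ converges accordingly. So $C_\tau$ eventually contains any fixed density ellipse smaller than the optimal one, and misses the boundary of any fixed larger one. By convexity it lies inside the larger ellipse. Hence $\mathrm{vol}(C_\tau)\to V_\alpha$. □
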